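# Equivalence of Simplex and Nonsimplex Algorithms for Network Flow Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that *any* algorithm for the minimum cost flow problem can be turned into a primal network simplex algorithm, at a near-linear additive cost in running time. Consider a problem with n nodes, m arcs, integer data and a finite optimum. From any feasible basis, our pivot rule reaches an optimal basis in at most m + 12n log₂ n pivots. Degenerate pivots are counted, and every entering arc strictly violates its optimality condition. The rule is guided by an optimal solution of one auxiliary problem on the same network, which the given algorithm computes beforehand. The remaining work takes O(m log n + n log² n) time. Hence there is a primal network simplex algorithm that runs in almost-linear time on polynomially bounded data. For the maximum flow problem we also obtain primal and dual simplex algorithms, each choosing its own initial basis, that run in O(nm) time.

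## 1. INTRODUCTION

The network simplex algorithm is among the oldest methods for the maximum flow and minimum cost flow problems. Its worst-case bounds are far behind those of other methods. For the maximum flow problem, Goldfarb and Hao [1990] gave a primal pivot rule that needs at most nm pivots, and Goldberg, Grigoriadis and Tarjan [1991] implemented it in O(nm log n) time. Ahuja and Orlin [1996] proved that every primal simplex algorithm for this problem has an equally fast dual counterpart, and so obtained the same bound for the dual simplex algorithm. For the minimum cost flow problem with costs bounded by C, Orlin [1997] gave a primal rule that needs O(nm min{log(nC), m log n}) pivots. Tarjan [1997] implemented it in O(log n) amortized time per pivot. Nonsimplex algorithms, on the other hand, now solve both problems in almost-linear time on polynomially bounded data (van den Brand et al. [2023], Wice [2026]).

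We show that the simplex restriction is not the cause of this gap. Our main result, Theorem 1, concerns minimum cost flow problems with integer data and a finite optimum. From any feasible basis, at most m + 12n log₂ n primal pivots lead to an optimal basis, and O(n log n) pivots suffice if the arcs are uncapacitated. After one call to an arbitrary minimum cost flow algorithm, these pivots can be selected and performed in O(m log n + n log² n) time. Theorem 2 gives a similar conversion of any maximum flow algorithm into a primal and a dual simplex algorithm, provided that they may choose their initial bases. Table 1 lists some consequences.

| Simplex algorithm | Earlier time bound | This paper |
|---|---|---|
| Minimum cost flow, primal, polynomially bounded data | $O(nm\log^2 n)$ | $m^{1+o(1)}$ |
| Minimum cost flow, primal, strongly polynomial | $O(nm^2\log^2 n)$ | $O(m\log n\,(m+n\log n))$ |
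| Maximum flow, primal or dual, polynomially bounded data | $O(nm\log n)$ | $m^{1+o(1)}$ |
| Maximum flow, primal or dual, strongly polynomial | $O(nm\log n)$ | $O(nm)$ |

**Table 1.** Deterministic running times, including all work spent on selecting pivots.

Our rule computes an optimal flow before it makes its first pivot. It is therefore not a faster way to solve flow problems, and it says nothing about local rules such as Dantzig's. It determines, up to a near-linear term, how fast a primal network simplex algorithm can be.

Knowing an optimal flow does not by itself give a short pivot sequence, because only improving arcs may enter and the ratio test dictates the leaving arc. The closest earlier result is that of Borgwardt, De Loera and Finhold [2018], who proved that network flow polytopes have diameter at most m + n − 1. Their walks ignore the costs and so need not be simplex paths. As they do, we steer toward a fixed tree and keep one unfinished part in each component. Pivoting guided by a known solution also appears in Fukuda and Terlaky [2000], Kukharenko and Sanità [2026], and Sanità [2026]. The idea of orienting the basis toward a moving root, so that cycles closed at the root are improving, is used in Orlin's [1997] premultiplier algorithm.

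Section 2 fixes notation and removes degeneracy. Section 3 constructs the target that guides the pivots, and Section 4 describes the algorithm. Sections 5 and 6 bound its number of pivots and its running time. Section 7 derives the equivalence theorems.

## 2. PRELIMINARIES

Let G = (N, A) be a connected directed network with n ≥ 2 nodes, m arcs and no loops. Parallel arcs are allowed, but in quoting running times we assume that log m = O(log n). The minimum cost flow problem is

$$\text{Minimize } \sum_{(i,j)\in A} c_{ij}x_{ij} \tag{1a}$$

subject to

$$\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\quad\text{for all } i\in N, \tag{1b}$$

$$0\le x_{ij}\le u_{ij}\quad\text{for all }(i,j)\in A. \tag{1c}$$

The costs and supplies are integers, and each capacity is a positive integer or infinite. We assume that (1) has an optimal solution. Undefined terms are as in Ahuja, Magnanti and Orlin [1993].

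Paths and cycles may traverse arcs in either direction, and a backward traversal of (i, j) costs $-c_{ij}$. An arc is *free* if its flow lies strictly between its bounds. A cycle is *augmenting* if each of its arcs has positive residual capacity in the direction of traversal.

A *basis structure* (**B**, **L**, **U**) consists of a spanning tree **B** and the sets of nonbasic arcs at their lower and upper bounds. It determines a flow, and it is *feasible* if this flow satisfies the bounds. The *residual direction* of a nonbasic arc is forward if the arc is in **L** and backward if it is in **U**. The arc is *eligible* if its fundamental cycle, oriented in this direction, has strictly negative cost. A feasible basis structure is *optimal* if no arc is eligible.

A *primal pivot* adds an eligible arc to the basis, sends as much flow as possible around the cycle, and drops an arc that limits this amount. The amount may be zero, and the leaving arc may be the entering arc. We count all such pivots.

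### Removing Degeneracy

Let $(\mathbf B^0,\mathbf L^0,\mathbf U^0)$ be the given feasible basis structure. We use a variant of the standard perturbation associated with the strongly feasible bases of Cunningham [1976]. Let ε = 1/n², and choose a *special node*. Add ε to the supply of every other node, and subtract (n − 1)ε from the supply of the special node. For each arc of $\mathbf B^0$, decrease the lower bound by nε and increase the upper bound by nε.

Consider a basic arc of any basis structure, and its slack with respect to one of its finite bounds. In the original problem this slack is an integer. Summing (1b) over the side of the arc's fundamental cut that does not contain the special node shows that the perturbation changes the slack by ε(±α + nβ). Here α and β are integers with 1 ≤ α ≤ n − 1 and |β| ≤ n − 1. This change is nonzero and less than 1 in absolute value. Hence the perturbed slack is never zero, and if it is positive then the original slack is nonnegative. For the initial basis structure the change is ε(n ± α), which is positive.

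The perturbation does not affect eligibility. Two feasible basis structures related by a pivot of the perturbed problem are thus also feasible in the original problem. Their original flows differ by a nonnegative multiple of the pivot cycle, after which the leaving arc has no residual capacity along the cycle. We have proved the following lemma.

**Lemma 1.** *The initial basis structure is feasible for the perturbed problem. In every feasible basis structure of that problem, all basic arcs are free. A sequence of primal pivots that ends at an optimal basis structure of the perturbed problem is also such a sequence for the original problem.*

In Sections 3 to 6 we work with the perturbed problem, so every pivot sends a positive amount of flow. We write $x^0$ for its initial flow.

## 3. THE TARGET BASIS STRUCTURE

Consider an optimal basis structure with tree **T** and flow $x^*$. We call the arcs of **T** *inner* and all other arcs *outer*. Choose node potentials π so that the reduced cost $c^\pi_{ij}=c_{ij}-\pi(i)+\pi(j)$ is zero on **T**. The *length* of (i, j) is $c^\pi_{ij}$ when it is traversed forward and $-c^\pi_{ij}$ when it is traversed backward. The length of a cycle equals its cost.

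The *proper direction* of an outer arc is forward if the arc is at its upper bound in $x^*$, and backward otherwise. The *start* of the arc is its first endpoint in this direction. By optimality, an outer arc has nonpositive length in its proper direction.

An outer arc is *pending* if its current flow differs from its flow in $x^*$. Every basic outer arc is pending, since it is free. A nonbasic pending arc is at the bound opposite to its bound in $x^*$, so its residual direction is its proper direction.

A *ranking* gives distinct numbers to the components of the forest $(N,\mathbf B^0\cap\mathbf T)$. We write r(v) for the number of the component containing node v, and we require two properties at the initial flow.

**(R1)** Every nonbasic inner arc, taken in its residual direction, goes from a lower to a higher rank.

**(R2)** Every pending arc of length zero, taken in its proper direction, goes from a lower to a higher rank.

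A *target* is an optimal basis structure together with a ranking.

To construct a target, let $a_e=1$ for $e\in\mathbf L^0$, $a_e=-1$ for $e\in\mathbf U^0$, and $a_e=0$ for $e\in\mathbf B^0$. The *auxiliary problem* is the perturbed problem with the costs (n + 1)c + a. It has an optimal solution, because a directed cycle of uncapacitated arcs has nonnegative c-cost and nonnegative a-cost.

Any optimal flow can be made basic in O(m log n) time with the dynamic trees of Sleator and Tarjan [1983]. Insert the free arcs into a forest one at a time. If an arc closes a cycle, this cycle is free and so has cost zero. Send flow around it, in the direction that decreases the flow on the new arc, until some arc reaches a bound. Then discard all arcs that have reached a bound. In the end the free arcs form a forest, which by Lemma 1 is a spanning tree.

**Lemma 2.** *A target can be computed in O(m log n) time from any optimal flow of the auxiliary problem.*

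**Proof.** Make the flow basic, and call the resulting flow and tree $x^*$ and **T**. Every cycle W has |a(W)| ≤ n, and c(W) is an integer. Hence every augmenting cycle W at $x^*$ has c(W) ≥ 0, and has a(W) ≥ 0 if c(W) = 0. In particular, the basis structure is optimal for the costs c.

Form a directed graph on the components of $\mathbf B^0\cap\mathbf T$, using the arcs and directions named in (R1) and (R2). Suppose that it contains a directed cycle, possibly a loop. Joining the arcs of this cycle by paths inside the components gives a cycle W of G. All arcs of W have length zero, so c(W) = 0. Some arc of W is not in the tree $\mathbf B^0$, and W traverses every such arc in its initial residual direction. Thus a(W) > 0.

The reverse of W is augmenting at $x^*$, since its inner arcs are free and it traverses its outer arcs against their proper directions. It has c-cost zero and negative a-cost, which is a contradiction. The directed graph is therefore acyclic, and any topological order is a ranking. ♦

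## 4. THE PRIMAL SIMPLEX ALGORITHM

Fix a target. We would like to send flow through outer arcs only in their proper directions. We can enforce this for arcs that the algorithm itself brings into the basis. The arcs of the initial basis need separate treatment.

### Cells and Blocks

An arc of $\mathbf B^0$ is *old* until it first leaves the basis. A basic arc that is not old is *new*. We use three partitions of the nodes.

- The *old trees* are the components formed by the old arcs.
- The *cells* are the components formed by the old inner arcs.
- The *blocks* are the components formed by the basic inner arcs.

Each old tree and each block is a union of cells. Cells and blocks are subtrees of **T**. Old trees and cells can only split, whereas blocks can also merge.

Let h(v) be the length of the path in $\mathbf B^0$ from a fixed node to v. A path of old arcs from z to v then has length h(v) − h(z). The *key* of v is the pair (h(v), −r(v)), and keys are compared lexicographically.

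All nodes of a cell have the same key. Conversely, if two nodes of one old tree have the same rank, then the old path between them is inner, so they lie in the same cell. Each old tree therefore has a unique cell of minimum key, which we call its *top cell*. We note two facts.

1. The parts of a top cell remain top cells after any split.
2. An old outer arc never starts in a top cell. In its proper direction it either has negative length, or has length zero and increases the rank by (R2). In both cases it leads to a smaller key.

A cell is *closed* if it is a top cell and no pending arc starts in it. Otherwise it is *open*. A node is open or closed according to its cell. Our algorithm lets an outer arc enter only if it is pending, so the set of pending arcs never grows. By Fact 1, *a closed node stays closed*.

The algorithm keeps the blocks in an ordered list. Initially the blocks are the components of $\mathbf B^0\cap\mathbf T$, and they are listed by increasing rank. The following invariants hold at the start, the last one by (R1).

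**Invariant 1.** *Each block contains at most one open cell.*

**Invariant 2.** *Each new outer arc starts in a top cell, and no two start in the same cell.*

**Invariant 3.** *Each nonbasic inner arc, taken in its residual direction, goes from an earlier block to a later block.*

We next assign *outlets* to cells. If a cell is not a top cell, its outlet is the first outer arc on the old path from it to the top cell, directed along this path. If it is a top cell, its outlet is the new outer arc that starts in it, if there is one, taken in its proper direction. In either case the first endpoint of the outlet, called its *tail*, lies in the cell.

Every basic outer arc is the outlet of exactly one cell, and a cell with an outlet is open. By Invariant 1, each block has at most one outlet. Contracting the blocks in the basis leaves a tree, so there is one more block than there are outlets. Hence exactly one block has no outlet. We call it the *root block* R. All cells of R are top cells.

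### The Pivot Rule

**Case 1.** *Some pending arc starts in R.* Choose any such arc to enter. It is not old, by Fact 2. It is not new, because it would then be an outlet of R. So it is indeed nonbasic.

**Case 2.** *No pending arc starts in R.* All nodes of R are closed. If R = N, stop. Otherwise, consider the nonbasic inner arcs whose residual directions lead out of R, and choose the one that leads to the earliest block K. Merge R into K, and let the merged block keep the position of K in the list.

The ratio test then determines the leaving arc. Suppose that the pivot cycle traverses it from p to q. If the arc is inner, its block splits in two. The two parts take the place of the block in the list, with the part containing q immediately before the part containing p.

An entering arc always exists in Case 2 when R ≠ N. Suppose not, and consider the circulation $x^*-x$, where x is the current flow. At least one inner arc crosses the boundary of R. Each such arc is nonbasic with its residual direction into R, and it is free in $x^*$. So the circulation sends a positive amount into R on each of them. On outer arcs the circulation is nonzero only if the arc is pending, and it then follows the proper direction. Since no pending arc starts in R, it sends nothing out of R. This is impossible.

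If the algorithm stops, then the basis is **T** and no arc is pending, so it has reached the target.

We now check the invariants. A merge preserves Invariant 1 because R has no open cell. A split preserves it because the two parts of a split cell lie in different blocks. Invariant 2 follows from Fact 1 and the choice made in Case 1.

For Invariant 3, consider a merge. As **T** is a tree, the other nonbasic inner arcs out of R lead to blocks different from K, and these are later than K. The nonbasic inner arcs into R come from blocks earlier than R, and R is earlier than K. After a split, the leaving arc has its residual direction from q to p, as required, and the other arcs are unaffected.

A split preserves every strict order relation between the blocks of two nodes. A merge moves only closed nodes, and moves them later in the list. This gives the property of the list that we use most.

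**Lemma 3.** *If at some moment the block of z precedes the block of v, then it continues to do so as long as z is open. In particular, if r(z) < r(v) and z is open, then the block of z precedes the block of v.*

### Eligibility of the Entering Arc

The phrase *during a pivot* refers to the moment after the entering arc has been added and any merge has been made, but before the flow changes. We regard the entering arc as basic at this moment. Every block then has exactly one outlet, and hence exactly one open cell. Let W be the fundamental cycle of the entering arc, oriented in that arc's residual direction.

**Lemma 4.** *During a pivot, W crosses each block that it meets by a path of inner arcs that ends at the tail of the block's outlet. It then continues along that outlet.*

**Proof.** Contract the blocks. The outlets form a connected graph with one cycle, possibly a loop, and exactly one outlet is directed out of each node. Deleting leaves repeatedly shows that the cycle is a directed cycle. So one of the two orientations of the fundamental cycle has the stated form.

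It remains to check that this orientation agrees with the entering arc. In Case 1 the entering arc is itself an outlet. In Case 2 the cycle must leave the former root block R. No outlet has its tail in R, so the cycle leaves R by the entering arc. ♦

**Lemma 5.** *Every entering arc is eligible.*

**Proof.** List the outlets on W in cyclic order. If an old outlet ends in a cell that is not a top cell, then that cell is open. Its outlet is therefore the next one on W, and it continues the same old path toward the top cell. The list thus divides into *legs* of two kinds: a single new outlet, or all the outlets on an old path from a cell to the top cell of its old tree. Inner arcs have length zero, so c(W) is the total length of the legs.

Let a leg run from node z to node v. Then z is open. A leg of the first kind has nonpositive length, and if its length is zero then r(z) < r(v) by (R2). A leg of the second kind has length h(v) − h(z), and v has a smaller key than z. Again the length is nonpositive, and if it is zero then r(z) < r(v).

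By Lemma 3, a leg of length zero ends in a strictly later block than the one in which it begins. Each leg begins in the block where the preceding leg ends. Since W is a cycle, the legs cannot all have length zero. Hence c(W) < 0. ♦

The algorithm is therefore a primal simplex algorithm. Every pivot strictly reduces the cost of the perturbed flow, so the algorithm terminates, and it does so at the target.

## 5. THE NUMBER OF PIVOTS

An outer arc enters at most once. After it enters, Lemma 4 shows that it is traversed only in its proper direction. It thus leaves at its bound in $x^*$ and is never pending again. Also, an outer arc can enter only if it has two finite bounds.

We call a pivot a *turn* if its leaving arc is a new inner arc. Each entry of an inner arc, except its first, is preceded by a turn in which that arc left. If k arcs have finite capacity, the number of pivots is therefore at most

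$$\min\{k,\ m-n+1\}+(n-1)+(\text{number of turns}). \tag{2}$$

In this section we show that there are O(n log n) turns. We count them level by level in a balanced decomposition of **T**, in the spirit of the alternation counts of Wilber [1989].

### Gates

Number the pivots 1, 2, …, and let $x^\tau$ be the flow after pivot τ. During pivot τ, the block of a node v contains exactly one open cell, and this cell is a subtree. The *gate* $g_\tau(v)$ is the node of this cell that is nearest to v in **T**. An open node is its own gate. Lemma 4 gives the following property.

**(G)** If a closed node v lies on the cycle of pivot τ, then the cycle leaves v along the path of **T** from v to $g_\tau(v)$.

**Lemma 6.** *For any nodes v and z, the pivots τ with $g_\tau(v)=z$ are consecutive.*

**Proof.** Suppose that $g_\tau(v)=z\ne g_{\tau+1}(v)$. If z is closed during pivot τ + 1, it is never a gate again. So assume that z is still open.

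All other nodes on the path of **T** from v to z are closed and stay closed. The gate can therefore have changed only because an arc of this path left the basis in pivot τ. By (G), that arc was traversed toward z, so the split placed the block of z before the block of v. By Lemma 3, the two nodes do not share a block again while z is open. ♦

Consider a turn τ, and let its leaving arc $e_\tau$ be traversed from p to q. This arc is not old, so it does not lie inside a cell. By Lemma 4, the open cell of its block lies entirely on the side of q. The part P containing p has no open node, so it is the next root block. Pivot τ + 1 therefore follows Case 2 and selects an inner arc $f_\tau$ whose residual direction leads out of P. Note that $f_\tau\ne e_\tau$, since the residual direction of $e_\tau$ leads into P.

Let $Q_\tau$ be the path in P from the endpoint of $f_\tau$ to p. It may be a single node. We have the following properties.

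**(T1)** For each node v of $Q_\tau$, the path of **T** from $g_{\tau+1}(v)$ to $g_\tau(v)$ passes through $f_\tau$, $Q_\tau$ and $e_\tau$, in this order. Neither gate depends on the choice of v.

**(T2)** At $x^\tau$, the arcs $f_\tau$ and $e_\tau$ have residual capacity zero in the direction of this path, and the arcs of $Q_\tau$ are free.

**(T3)** The cycle of pivot τ contains the last node of $Q_\tau$ and does not contain $f_\tau$.

### Clusters

We use a standard decomposition of a tree. A *cluster* is a subtree Z of **T** with at most two *boundary arcs*, that is, arcs of **T** with exactly one endpoint in Z. If Z has two boundary arcs, its *spine* is the path of **T** that begins with one and ends with the other. The *spine nodes* are the nodes of Z on this path.

Choose a centroid of Z, which is a node whose deletion leaves components of at most |Z|/2 nodes. If Z has at most one boundary arc, its *center* is this centroid. Otherwise its center is the spine node nearest to the centroid. The *children* of Z are the components obtained by deleting the center. Each child has one boundary arc at the center and inherits at most one from Z, so it is a cluster. We apply this construction recursively, beginning with **T** at level 0.

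A child with more than |Z|/2 nodes must contain the centroid. It then contains no spine node and has only one boundary arc, so its own children have at most |Z|/2 nodes. Consequently, a cluster at level 2j − 1 has at most $n/2^j$ nodes. A cluster with one node has no children, so there are at most 2 log₂ n levels. The clusters of one level are disjoint.

Assign each turn τ to the smallest cluster of the decomposition that contains $Q_\tau$. The center of this cluster lies on $Q_\tau$.

**Lemma 7.** *At most 6|Z| turns are assigned to a cluster Z.*

**Proof.** Let μ be the center of Z. At each turn τ assigned to Z we have $g_\tau(\mu)\ne g_{\tau+1}(\mu)$. By Lemma 6, each node of Z becomes the gate of μ at most once and ceases to be its gate at most once. So there are at most 2|Z| assigned turns for which one of these two gates lies in Z.

Call the remaining assigned turns *crossings*. For a crossing, the path in (T1) passes through Z and has both ends outside Z. Thus Z has two boundary arcs, and $f_\tau$, $Q_\tau$, $e_\tau$ lie in this order along the spine, in one of its two directions. Fix a direction and call it rightward. It suffices to show that there are at most 2|Z| rightward crossings.

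For a spine node w, let Z(w) be the set of nodes of Z whose nearest spine node is w. These sets partition Z. We say that w is *absorbing* during pivot ρ if $g_\rho(w)\in Z(w)$, and we let $S_\rho$ be the set of absorbing nodes.

If $S_\rho\ne S_{\rho+1}$, then for some spine node w, some node of Z(w) becomes or ceases to be the gate of w. By Lemma 6, each node of Z accounts for at most two such changes. A spine node accounts for at most one, because it is its own gate exactly as long as it is open. Hence the set of absorbing nodes changes at most 2|Z| − 1 times. The lemma now follows from this claim:

*If τ < σ are rightward crossings, then the sets $S_{\tau+1},\dots,S_\sigma$ are not all equal.*

Suppose that they are all equal. The arc $f_\sigma$ lies to the left of μ, and $e_\tau$ lies to its right. Let D be the set of spine nodes between these two arcs. The nodes of D up to μ belong to $Q_\sigma$, and those from μ onward belong to $Q_\tau$. By (T1), the nodes of $Q_\tau$ have their gate outside Z during pivot τ + 1, and the nodes of $Q_\sigma$ have their gate outside Z during pivot σ. So no node of D is absorbing during any of the pivots τ + 1, …, σ.

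A spine node w that is not absorbing is closed. The path to its gate begins with a spine arc, because every other branch of **T** at w lies within Z(w). By (G), the cycles of pivots τ + 1, …, σ can leave D only through $f_\sigma$ or $e_\tau$.

Write res(e) for the rightward residual capacity of a spine arc e, and define

$$\Phi=\operatorname{res}(f_\sigma)-\operatorname{res}(e_\tau).$$

Both terms are finite by (T2). Suppose that a pivot sends δ units of flow. Each exit of its cycle from D through one of these two arcs raises Φ by δ, and each entry through one of them lowers Φ by δ. A cycle enters D as often as it leaves D, and all its exits use these two arcs. Hence Φ does not decrease in pivots τ + 1, …, σ.

By (T2), Φ ≥ 0 at $x^\tau$ and Φ ≤ 0 at $x^\sigma$. So Φ is zero throughout. In particular, $\operatorname{res}(e_\tau)=0$ at $x^\sigma$. By (T2) again, $e_\tau$ is not an arc of $Q_\sigma$, and so $Q_\sigma\subseteq D$.

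By (T3), the cycle of pivot σ meets D and avoids $f_\sigma$. It also contains an open node, namely the tail of an outlet, so it must leave D. It does so through $e_\tau$, and pivot σ therefore strictly increases Φ. This contradiction proves the claim. ♦

Summing Lemma 7 over the levels gives at most 12n log₂ n turns. Together with (2), this yields the following bound.

**Lemma 8.** *If k arcs have finite capacity, the algorithm performs at most min{m, n − 1 + k} + 12n log₂ n pivots.*

## 6. IMPLEMENTATION OF THE PIVOTS

By Lemma 5, the algorithm need not update node potentials or price arcs. It uses three known data structures.

- *Dynamic trees* support links, cuts, finding the minimum residual capacity on a path, and sending flow along a path, each in O(log n) amortized time (Sleator and Tarjan [1983]).
- *Euler tour trees* support links, cuts, changes of key, and finding an item of minimum key in a tree, each in O(log n) amortized time (see Tarjan [1997]).
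- An *ordered list* supports insertions, deletions and comparisons of position, each in O(1) amortized time (Dietz and Sleator [1987]).

We store the basis in a dynamic tree, which gives the leaving arc and holds the flow implicitly. A second copy holds the unperturbed flow. We store the old trees, and separately the blocks, in Euler tour trees. It remains to find the root block and the entering arc.

### Finding the Root Block

Initially, the root block is the top cell of $\mathbf B^0$. After a pivot whose leaving arc is traversed from p to q, it is the block containing the top cell of the old tree of p. One query therefore finds it. To justify this, we consider two cases.

**Case 1.** *Node p was in a top cell.* It is still in a top cell. The leaving arc is either the outlet of its block or an inner arc that separates p from the tail of that outlet. No other outlet changes, so the block of p now has none.

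**Case 2.** *Node p was not in a top cell.* By Lemma 4, the leaving arc is old and lies on the path from p to the former top cell. Let X be the top cell of the old tree that now contains p. Then X is all or part of a cell that was not a top cell. By Invariant 2, no new outer arc starts in X, so X has no outlet. The cell from which X comes was the only open cell of its block. Hence no other cell in the block of X is open, and this block has no outlet.

### Finding the Entering Arc

Each node keeps a list of the pending arcs that start at it, and is flagged while this list is nonempty. One query on the root block either supplies a pending arc or shows that there is none.

If there is none, we must find the inner arc that leads to the earliest block. Root **T** at a fixed node, and call the node of least depth in a block its *apex*. The apex is found by one query, and it stores the block's entry in the ordered list. For each nonbasic inner arc whose residual direction is from a parent v to a child w, we attach a *marker* to v as an extra leaf in the Euler tour tree. The key of the marker is the list entry of the block whose apex is w. There are at most n − 1 markers.

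Every nonbasic inner arc that leads out of R is either represented by a marker in R or joins the apex of R to its parent. So a constant number of queries and comparisons determine the entering arc.

A merge or split changes the status of one inner arc and the list entries of at most two apexes. It therefore affects O(1) markers, which we remove before changing the list and reinsert afterward. The relative order of all other keys stays the same. Initialization takes O(m + n log n) time, and we obtain the following lemma.

**Lemma 9.** *Given a target, the algorithm selects and performs all its pivots in O(m log n + n log² n) time.*

## 7. EQUIVALENCE OF SIMPLEX AND NONSIMPLEX ALGORITHMS

### The Minimum Cost Flow Problem

**Theorem 1.** *Consider a minimum cost flow problem (1) with integer data and a finite optimum, in which k arcs have finite capacity. From any feasible basis structure, an optimal basis structure can be reached in at most*

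$$\min\{m,\ n-1+k\}+12\,n\log_2 n$$

*primal pivots, degenerate pivots included. These pivots can be selected and performed in O(m log n + n log² n) time, plus the time for one call to any minimum cost flow algorithm. The call is made on the same network, with integer data whose largest magnitude exceeds that of the original data by at most a factor polynomial in m.*

**Proof.** Perturb the problem and solve the auxiliary problem of Section 3. For this call, multiply the supplies and bounds by n² and shift the lower bounds to zero, which makes the data integral. If the algorithm requires finite capacities, replace the infinite ones by a number exceeding every basic flow. This does not change the optimal value.

Lemma 2 gives a target. By Lemmas 5, 8 and 9, the algorithm of Section 4 reaches the target by primal pivots within the stated bounds. By Lemma 1, the same pivots solve the original problem. ♦

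The leading term m cannot be reduced. Consider a maximum flow problem in which unit-capacity arcs go from a node set X to a node set Y. Join the source to every node of X, and every node of Y to the sink, by arcs of large capacity. Start at the zero flow, with the large arcs and the return arc from the sink to the source as the basis. Each of the m − n + 1 nonbasic arcs must become saturated, so each must enter.

### The Maximum Flow Problem

We use the formulation of Ahuja and Orlin [1996]. All supplies are zero. The arc (t, s) from the sink to the source has cost −1 and an integer capacity M that exceeds the maximum flow value. All other arcs have cost zero. We assume that no other arc enters s and that every node has a directed path to t. Unless the maximum flow value is zero, deleting useless arcs and nodes ensures this.

We need the following result from Section 4 and Theorem 1 of that paper. Suppose that K ≥ 1 primal pivots lead to an optimal basis structure, with (t, s) basic throughout. In the basis preceding each pivot, replace (t, s) by the entering arc and put (t, s) at its upper bound. The resulting K basis structures are dual feasible, and consecutive ones differ by a dual simplex pivot. One more dual pivot, in which (t, s) enters, gives the optimal basis structure.

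**Theorem 2.** *For a maximum flow problem of this form with integer capacities, there are a primal and a dual simplex algorithm, each choosing its own initial basis, that perform at most m + 12n log₂ n pivots. The primal algorithm starts at the zero flow. Each runs in O(m log n + n log² n) time, plus the time for one call to any maximum flow algorithm. The call is made on a network with n nodes, at most 2m arcs, and integer capacities whose largest finite value grows by at most a factor polynomial in m.*

**Proof.** For each node v ≠ s, t, add an uncapacitated *artificial* arc (v, t) of cost 2. Let $\mathbf B^0$ consist of these arcs and (t, s), with the zero flow. Perturb this problem, taking t as the special node.

We first construct a target with one maximum flow computation. Fix the artificial arcs at their lower bound −nε. Then s must ship ε units to t, and every node other than s and t must ship (n + 1)ε units. The total is less than 1, so we can route it along a tree of original arcs directed toward t. In the residual network of the original arcs other than (t, s), find a maximum flow from s to t, and return it along (t, s). The resulting flow satisfies the optimality conditions for potentials equal to 1 on the source side of a minimum cut and 0 on the sink side.

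Among the original arcs other than (t, s), cancel all directed cycles of positive flow. This takes O(m log n) time (Sleator and Tarjan [1983]). Then make the flow basic as in Section 3. This step changes only free arcs, so it creates no new directed cycle of positive flow. Neither step changes $x_{ts}$, which lies in [0, M). The resulting tree **T** therefore contains (t, s) and no artificial arc. Its potentials can be taken to be 0 or 1, with π(s) = 1 and π(t) = 0. In particular, every artificial arc has positive reduced cost.

The components of $\mathbf B^0\cap\mathbf T$ are {s, t} and single nodes. The arcs named in (R1) and (R2) are original arcs other than (t, s) that carry positive flow in $x^*$, taken forward. They thus contain no directed cycle. Each joins two nodes of equal potential, so identifying s with t creates no directed cycle either. A topological order is a ranking, and we have a target.

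Now run the algorithm of Section 4. No artificial arc ever enters. The count in Section 5 therefore gives at most m + 12n log₂ n pivots.

Consider a pivot at which some artificial arc (v, t) is still old. Since h(v) < h(t), the cell of t is not a top cell, and its outlet is an artificial arc traversed backward. Every cycle of negative cost passes through t. By Lemma 4, the pivot cycle uses this outlet. By induction, the unperturbed flow remains zero until all artificial arcs have left. We treat these pivots as preprocessing, and take the resulting tree as the initial basis. The remaining pivots are primal pivots in the original network that lead from the zero flow to an optimal basis structure. Lemma 9 gives the running time.

The arc (t, s) remains basic throughout. It cannot reach its perturbed lower bound −nε, because no other arc enters s and hence $x_{ts}\ge-\varepsilon$. It cannot leave at its upper bound, because its unperturbed flow never exceeds the maximum flow value. The result of Ahuja and Orlin now gives a dual simplex algorithm with the same number of pivots. Each dual pivot changes the flow along at most two tree paths, so it takes O(log n) amortized time with dynamic trees. ♦

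The bounds in Table 1 follow by choosing the algorithm that is called. For polynomially bounded integer data, the deterministic algorithm of van den Brand et al. [2023] takes $m^{1+o(1)}$ time. The randomized algorithm in the preprint of Wice [2026] takes $m\log^{O(1)}n$ expected time on such data, and our simplex algorithms inherit this bound as well. For the strongly polynomial bounds, we use the O(m log n (m + n log n)) minimum cost flow algorithm of Orlin [1993], and the O(nm) maximum flow bound obtained by combining Orlin [2013] with King, Rao and Tarjan [1994].

We have not proved a dual analogue of Theorem 1 for general costs. It also remains open whether a rule that does not first solve a flow problem can achieve a near-linear number of pivots.
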